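\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Linear-Sized Spectral Sparsifiers of Infinite Graphs\\ as Factors of IID}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batson, Spielman, and Srivastava (BSS) proved that finite graphs have linear-sized spectral sparsifiers, and Paschalidis and Zhuang derived such sparsifiers from the solution of the Kadison-Singer problem. To count edges per vertex in an infinite graph, one needs a sparsifier that respects the symmetries of the graph, and neither argument supplies one. We prove that every countable weighted graph has a sparsifier that is a factor of iid, contains each edge with probability at most $4/\epsilon^2$ times its leverage score, and almost surely preserves the energy of all finite-energy functions to within $1\pm\epsilon$. We assume no amenability, unimodularity, or degree bound, and the tradeoff can be made arbitrarily close to that of BSS. On a Cayley graph of an infinite, finitely generated group $\Gamma$, the infimum over $\epsilon<1$ of the number of edges per vertex that such sparsifiers need is exactly $1+\beta_1^{(2)}(\Gamma)$. The theorem also holds for continuous frames. The proof has two steps. First, we show that one independent sample can be weighted symmetrically without violating either BSS barrier. Then, we sample repeatedly at adaptive rates until the whole graph is accounted for.
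\end{abstract}

\section{Introduction}

A sparsifier replaces a graph by a reweighted subgraph that has few edges and nearly the same cuts \cite{BK} or nearly the same Laplacian \cite{ST11}. For finite graphs, the best constructions use a number of edges per vertex that depends only on the accuracy. A bound that is independent of the number of vertices suggests a theorem about infinite graphs, such as Cayley graphs, long-range random walks, and local limits of finite graphs. There, the number of edges per vertex is measured by the expected degree in a random subgraph whose law respects the symmetries of the graph. This paper constructs such sparsifiers.

\subsection{Spectral Sparsification.}

Our graphs $G=(V,E,c)$ are undirected and have finitely or countably many vertices. Edge weights $c_e$ are positive, and degrees may be infinite.

\begin{definition}[Spectral approximation]\label{def:approx}
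The \emph{energy} of $f:V\to\mathbb{R}$ is
\[
\cE_G(f)=\sum_{e=\{a,b\}\in E}c_e\,(f(a)-f(b))^2 .
\]
A reweighted subgraph $H$ of $G$ is an \emph{$\epsilon$-spectral approximation} of $G$ if
\begin{equation}\label{eq:approx}
(1-\epsilon)\,\cE_G(f)\le \cE_H(f)\le(1+\epsilon)\,\cE_G(f)
\end{equation}
for every $f$ with $\cE_G(f)<\infty$.
\end{definition}

\begin{definition}[Leverage score]
The \emph{leverage score} $\ell_e\in[0,1]$ of $e=\{a,b\}$ is the least nonnegative number such that $c_e(f(a)-f(b))^2\le \ell_e\,\cE_G(f)$ for every $f$ of finite energy.
\end{definition}

For finite graphs these are the usual notions. For connected, locally finite graphs, $\ell_e$ is the probability that $e$ lies in the free uniform spanning forest \cite{LP}.

Spielman and Srivastava \cite{SS} sparsify an $n$-vertex graph by independent sampling at rates $O(\ell_e\log n/\epsilon^2)$. This procedure is symmetric, but it has no infinite counterpart. If an infinite graph has bounded degree and edges are kept independently with probabilities at most $p<1$, then almost surely some vertex is isolated. BSS removed the logarithm by choosing edges one at a time.

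\begin{theorem}[Theorem 1.1, \cite{BSS}]\label{th:BSS}
For $0<s<1$, every weighted graph $G$ on $n$ vertices has a reweighted subgraph $H$ with at most $\lceil (n-1)/s^2\rceil$ edges such that $(1-s)^2\cE_G\le\cE_H\le(1+s)^2\cE_G$.
\end{theorem}

We ask for the guarantee of Theorem \ref{th:BSS} together with the symmetry of independent sampling.

\begin{definition}[Factor of iid]
Give the edges of $G$ independent uniform labels in $[0,1]$. A random reweighted subgraph is a \emph{factor of iid} if it is a Borel function of the labeled graph that commutes with all isomorphisms.
\end{definition}

Such a function cannot use a root, an enumeration of the edges, or shared random bits. In particular, the law of its output is invariant under all automorphisms of $G$.

\subsection{Connections to the Kadison-Singer Problem.}

Marcus, Spielman, and Srivastava (MSS) \cite{MSS} solved the Kadison-Singer problem by showing that short vectors can be partitioned into two nearly equal halves. Following a suggestion of Srivastava, Paschalidis and Zhuang \cite{PZ} obtained sparsifiers with $O(n/\epsilon^2)$ edges from this theorem, by repeatedly splitting edges of high leverage into parallel copies and halving the result. Since the MSS partition exists in infinite dimensions, theirs is the natural route to infinite graphs.

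The difficulty is that the infinite partition comes from compactness and has no reason to be symmetric. When the automorphism group is not amenable, symmetry cannot be restored by averaging. Measurable versions of the Kadison-Singer problem were studied by Popa and Vaes \cite{PV}. They showed that paving in norm fails in every von Neumann algebra with separable predual that is not of type I, and conjectured a version that permits a small exceptional subspace. That conjecture was recently proved \cite{OAIpaving}. For sparsification, however, an exceptional subspace is a serious loss. It may contain the indicator function of a vertex, so it does not even rule out isolated vertices.

\subsection{Our Contribution.}

We prove a symmetric sparsification theorem with no exceptional subspace.

\begin{theorem}\label{th:main}
Let $0<s<1$ and $d>1/s^2$. Let $G$ be a countable weighted graph, either fixed or random with an arbitrary law. There is a factor of iid reweighted subgraph $H$ such that, almost surely,
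\[
(1-s)^2\,\cE_G(f)\le\cE_H(f)\le(1+s)^2\,\cE_G(f)\qquad\text{for all $f$ with }\cE_G(f)<\infty,
\]
and $\Pr[e\in H\mid G]\le d\,\ell_e$ for every edge $e$. In particular, for $0<\epsilon<1$ there is a factor of iid $\epsilon$-spectral approximation with $\Pr[e\in H\mid G]\le4\ell_e/\epsilon^2$. The factor map may depend on the law of $G$.
\end{theorem}

Theorem \ref{th:main} follows from a statement about frames. Let $(E,m)$ be a standard $\sigma$-finite measure space. A \emph{Parseval frame} for a separable Hilbert space $\cH$ is a Borel map $x\mapsto v_x\in\cH$ with $\int v_xv_x^*\,dm(x)=I$. A \emph{random frame} depends in a jointly Borel way on a random parameter, and $\cH$ may then be a random closed subspace of a fixed space. An \emph{isomorphism} of frames is a measure-preserving Borel automorphism $\phi$ of $E$, together with a unitary that takes each $v_x$ to $v'_{\phi(x)}$ up to a phase.

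The source of randomness is a Poisson process $\omega$ on $E\times[0,\infty)$ with intensity $m\otimes\mathrm{Leb}$, independent of the frame. Isomorphisms act on its first coordinate. When $m$ is counting measure, $\omega$ amounts to iid labels on $E$. We call an object \emph{canonical} if it is a Borel function of the frame and of the points of $\omega$, does not depend on the order in which the points are listed, and commutes with isomorphisms.

\begin{theorem}\label{th:frame}
Let $0<s<1$ and $d>1/s^2$. For every fixed or random Parseval frame, there are canonical weights $w_i\ge0$ on the points $(x_i,y_i)$ of $\omega$ such that, almost surely,
\[
(1-s)^2I\preceq\sum_i w_i\,v_{x_i}v_{x_i}^*\preceq(1+s)^2I .
\]
Given the frame, the points $x_i$ with $w_i>0$ have intensity at most $d\,\|v_x\|^2\,dm(x)$.
\end{theorem}

In Section \ref{sec:one}, we treat a single independent sample. Once the sample is fixed, the conditions that we impose on its weights are convex. It is therefore enough to find canonical weights that satisfy them approximately, in a weak sense, and then to take a limit of convex combinations. We find the approximate weights by running a barrier process in which infinitely many vectors are added at once. The estimates are operator inequalities and never use a trace, which is why no unimodularity is needed.

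In Section \ref{sec:gen}, we iterate. One sample accounts for only a fraction of each edge, so we sample the remainder again, at a rate that depends on the state of the barriers. As in \cite{PZ}, an edge is thus treated as a bundle of parallel pieces that are recombined at the end. We do not use the MSS theorem.

In Section \ref{sec:cons}, we draw three consequences. Every unimodular graph with finite weighted degrees has a sparsifier for finitely supported functions whose expected degree is at most $8/\epsilon^2$. On a Cayley graph, the least possible density of a sparsifier is determined by the first $\ell^2$-Betti number. Finally, every irreducible square-integrable representation of a second countable unimodular group has invariant weighted frames whose intensity is arbitrarily close to the formal degree.

\subsection{Related Work.}

The two barriers are those of BSS \cite{BSS}, and randomized versions of their argument appear in \cite{LS,CD}. We take from Cohen, Musco, and Pachocki \cite{CMP} the idea of moving the barriers by multiples of the vector being processed, so that the inverses of the two gaps are supermartingales. Finite sparsifiers with prescribed expectations were recently constructed by Ercan \cite{Ercan}. For finite graphs, we claim nothing essentially new. The new point is that infinitely many choices can be made symmetrically while both barriers hold exactly.

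Infinite-dimensional frames have been sparsified without symmetry by means of the MSS theorem \cite{NOU,FS,Bownik}, and Bownik and van Velthoven \cite{BvV} constructed exponential frames near the critical density. On the probabilistic side, the free uniform spanning forest was recently shown to be a factor of iid on every infinite, connected, locally finite, simple unweighted graph \cite{OAIforest}. It has edge probabilities exactly $\ell_e$, but carries no spectral guarantee. Theorem \ref{th:main} shows that edge probabilities $(1+\eta)\ell_e$ already allow a distortion that depends only on $\eta>0$.

\section{Weighting a single independent sample}\label{sec:one}

Discard the points with $v_x=0$, and put
\[
d\lambda=\|v_x\|^2\,dm,\qquad u_x=v_x/\|v_x\|,\qquad P_x=u_xu_x^*,\qquad P(\varphi)=\int\varphi(x)P_x\,d\lambda(x).
\]
Then $P(1)=I$. Fix $0<s<1$ and $0<\zeta\le1$, and let
\[
\alpha=1+s,\qquad\beta=1-s,\qquad\kappa=\frac1\beta-\frac1\alpha=\frac{2s}{1-s^2}.
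\]

A sum over an infinite independent sample is usually unbounded. We therefore work with \emph{forms}, meaning lower semicontinuous quadratic forms $Z:\cH\to[0,\infty]$, whose values we write as $Z[\xi]$. Every form has a spectral resolution on $[0,\infty]$ \cite{Simon}, and bounded positive operators are examples. The inverse of a form is defined by functional calculus and satisfies
\begin{equation}\label{eq:legendre}
Z^{-1}[\xi]=\sup_{z\in\cH}\bigl(2\re\ip{\xi}{z}-Z[z]\bigr).
\end{equation}
Sums, inverses, and functional calculus are Borel operations that commute with unitaries, so they take canonical objects to canonical objects. For forms $U$ and $L$, which will be the gaps to the upper and lower barriers, define the potential
\[
g_{U,L}(x)=\zeta+U^{-1}[u_x]+L^{-1}[u_x].
\]
The goal of this section is the following theorem.

\begin{theorem}\label{th:round}
Let $0\preceq U,L\preceq4I$ and $\rho:E\to[0,1]$ be canonical, and let $\cF$ be a $\sigma$-algebra that determines them and the frame. Let $(x_i,t_i)$ be a canonical point process that, given $\cF$, is Poisson on $E\times(0,1]$ with intensity $\rho\lambda\otimes\mathrm{Leb}$. Then there are canonical weights $0\le w_i\le\kappa\alpha/\zeta$ and a canonical function $0\le\sigma\le\kappa\rho/\zeta$ such that
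\[
U'=U+\alpha P(\sigma)-\sum_iw_iP_{x_i},\qquad L'=L-\beta P(\sigma)+\sum_iw_iP_{x_i}
\]
have the following properties almost surely.
\begin{enumerate}
\item[(a)] $U'$ and $L'$ are bounded positive operators.
\item[(b)] $\E[g_{U',L'}(x)\mid\cF]\le g_{U,L}(x)$ for almost every $x$.
\item[(c)] $\E[\sigma(x)\mid\cF]\ge\kappa\rho(x)/g_{U,L}(x)$ for almost every $x$.
\end{enumerate}
\end{theorem}

One should think of $\sigma(x)$ as the fraction of $x$ that the sample accounts for. We begin by showing that, for a sample of low intensity, the Sherman-Morrison formula can be applied to all points at once with a small error.

\begin{lemma}\label{lem:pair}
Let $J\ge1\ge\tau>0$, and let $Z$ be a form whose inverse $B$ has norm at most $J$. Let $(x_i)$ be a Poisson process of $\sigma$-finite intensity $\nu$, and let $x\mapsto y_x\in\cH$ satisfy $\int y_xy_x^*\,d\nu\preceq J\tau I$. For every unit vector $\xi$, there is a random variable $Q$ such that, almost surely,
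\begin{equation}\label{eq:pair}
\Bigl(Z+\sum_iy_{x_i}y_{x_i}^*\Bigr)^{-1}[\xi]\le B[\xi]-\sum_i\frac{|\ip{B\xi}{y_{x_i}}|^2}{1+B[y_{x_i}]}+Q ,
\end{equation}
and such that $0\le\E Q\le J^5\tau^2$ and $\operatorname{Var}Q\le6J^8\tau^2$.
\end{lemma}

\begin{proof}
Put $r_x=\ip{B\xi}{y_x}/(1+B[y_x])$ and $f_x=r_xB^{1/2}y_x$. Both $|r_x|$ and $\|f_x\|$ are at most $|\ip{B\xi}{y_x}|$, so
\[
\int|r_x|^2\,d\nu\le J^3\tau,\qquad\int\|f_x\|^2\,d\nu\le J^3\tau .
\]
For a set $F$ of finite measure, let $\bar f_F=\int_Ff_x\,d\nu$. Testing against a unit vector and using Cauchy-Schwarz gives
\begin{equation}\label{eq:fbar}
\|\bar f_F\|^2\le J^2\tau\int_F|r_x|^2\,d\nu\le J^5\tau^2 .
\end{equation}

Write the left side of (\ref{eq:pair}) as the supremum (\ref{eq:legendre}). Drop the terms $-|\ip{y_{x_i}}{z}|^2$ with $x_i\notin F$, and bound each of the finitely many others by $|r_{x_i}|^2-2\re\ip{r_{x_i}y_{x_i}}{z}$. The supremum is then at most
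\[
B\Bigl[\xi-\sum_{x_i\in F}r_{x_i}y_{x_i}\Bigr]+\sum_{x_i\in F}|r_{x_i}|^2
=B[\xi]-\sum_{x_i\in F}\frac{|\ip{B\xi}{y_{x_i}}|^2}{1+B[y_{x_i}]}+Q_F,
\]
where $Q_F=\sum_{i\ne j}k_F(x_i,x_j)$ and $k_F(x,x')=1_F(x)1_F(x')\re\ip{f_x}{f_{x'}}$. By the Mecke formula \cite{LaP}, a sum of this kind with a symmetric kernel $k$ has mean $\iint k$ and variance
\[
4\int\Bigl(\int k(x,x')\,d\nu(x')\Bigr)^2d\nu(x)+2\iint k^2 .
\]
Hence $\E Q_F=\|\bar f_F\|^2$ and $\operatorname{Var}Q_F\le4J^8\tau^3+2J^6\tau^2$.

Now let $F$ increase to $E$. By (\ref{eq:fbar}), the vectors $\bar f_F$ converge in norm. The same moment formulas, applied to differences of kernels, then show that $Q_F$ converges in $L^2$. Its limit $Q$ has the required properties.
\end{proof}

We next construct approximate weights. Let $N$ be large, and put $\tau=1/N$ and $K=\log N$. The notation $\tO(\cdot)$ hides a fixed power of $K$ and constants that depend only on $s$ and $\zeta$.

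\begin{algorithm}\label{alg:euler}
Start from $U_0=U+I/K$ and $L_0=L+I/K$. For $k=0,\dots,N-1$, let $S_k=\{i:k\tau<t_i\le(k+1)\tau\}$ and do the following.
\begin{enumerate}
\item Put $a_k(x)=U_k^{-1}[u_x]$, $b_k(x)=L_k^{-1}[u_x]$, $g_k=\zeta+a_k+b_k$, and
\[
\sigma_k=\frac{\kappa\rho}{g_k},\qquad W_k=\Bigl(a_k+\frac{g_k}{\kappa\alpha}\Bigr)^{-1}.
\]
Give each $i\in S_k$ the weight $w_i^N=W_k(x_i)$.
\item Put $X_k=(U_k+\tau\alpha P(\sigma_k))^{-1}$ and $q_k(x)=(W_k(x)^{-1}-X_k[u_x])^{-1}$, and define
\[
\widehat U_k=\Bigl(X_k+\sum_{i\in S_k}q_k(x_i)X_kP_{x_i}X_k\Bigr)^{-1},\qquad
\widehat L_k=L_k-\tau\beta P(\sigma_k)+\sum_{i\in S_k}w_i^NP_{x_i}.
\]
\item Using functional calculus, put $C_k=(1/K-\widehat U_k)_+$ and $D_k=(1/K-\widehat L_k)_+$. Set $U_{k+1}=\widehat U_k+C_k$ and $L_{k+1}=\widehat L_k+D_k$.
\end{enumerate}
Output the weights $w_i^N$ and the function $\sigma^N=\tau\sum_k\sigma_k$.
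\end{algorithm}

We have $W_k\le\kappa\alpha/\zeta$ and $\sigma_k\le\kappa\rho/\zeta$. Step 3 ensures that $U_k,L_k\succeq I/K$, so $L_k-\tau\beta P(\sigma_k)\succeq I/(2K)$ for large $N$. Since $\widehat U_k\preceq X_k^{-1}$, we also have $\|U_k\|\le5+\kappa\alpha/\zeta$. Finally, $X_k[u_x]\le a_k(x)$ and $1+1/(\kappa\alpha)=1/(\kappa\beta)$ give
\begin{equation}\label{eq:rates}
0<q_k\le\frac{\kappa\alpha}{g_k},\qquad\text{so that}\quad\rho q_k\le\alpha\sigma_k,\qquad\text{and}\qquad
\frac{\rho W_k}{1+W_kb_k}\ge\beta\sigma_k .
\end{equation}
Thus the algorithm is well defined, and its output is canonical.

\begin{remark}
In an infinite sample, somewhere there will be a cluster of points that breaks the upper barrier. For this reason Step 2 updates the \emph{inverse} of the upper gap, as though the points did not interact. Step 3 keeps both inverses bounded. Because of these two changes, $U_k$ and $L_k$ are not the true gaps. The next two lemmas show that this does no harm on any fixed vector.
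\end{remark}

Write $\E_k$ for expectation given $\cF$ and the points with $t_i\le k\tau$.

\begin{lemma}\label{lem:super}
For every $k$,
\[
\E_k\bigl[U_{k+1}^{-1}+K^2C_k\bigr]\preceq U_k^{-1},\qquad
\E_k\bigl[L_{k+1}^{-1}+K^2D_k\bigr]\preceq L_k^{-1}+\tO(\tau^2)I .
\]
\end{lemma}

\begin{proof}
For $z\in[0,\infty]$ we have $1/\max(z,1/K)+K^2(1/K-z)_+\le1/z$. It therefore suffices to bound $\E_k\widehat U_k^{-1}$ and $\E_k\widehat L_k^{-1}$. By (\ref{eq:rates}),
\[
\E_k\widehat U_k^{-1}=X_k+\tau X_kP(\rho q_k)X_k\preceq X_k+\tau\alpha X_kP(\sigma_k)X_k=2X_k-X_kU_kX_k\preceq U_k^{-1}.
\]
The last step is (\ref{eq:legendre}) with $z=X_k\xi$.

For the lower gap, let $Z=L_k-\tau\beta P(\sigma_k)$ and $B=Z^{-1}$, so that $\|B\|\le2K$. The resolvent identity reads
\begin{equation}\label{eq:res}
B-L_k^{-1}=\tau\beta L_k^{-1}P(\sigma_k)B .
\end{equation}
In particular $\|B-L_k^{-1}\|=\tO(\tau)$, and so $B[u_x]=b_k(x)+\tO(\tau)$. Apply Lemma \ref{lem:pair} with $y_x=\sqrt{W_k(x)}\,u_x$, $\nu=\tau\rho\lambda$, and $J=\tO(1)$. For a unit vector $\xi$, it gives
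\begin{align*}
\E_k\widehat L_k^{-1}[\xi]
&\le B[\xi]-\tau\int\frac{\rho(x)W_k(x)}{1+W_k(x)B[u_x]}\,|\ip{B\xi}{u_x}|^2\,d\lambda+\tO(\tau^2)\\
&\le\bigl(B-\tau\beta BP(\sigma_k)B\bigr)[\xi]+\tO(\tau^2),
\end{align*}
where the second line uses (\ref{eq:rates}). By (\ref{eq:res}), the operator in parentheses equals $L_k^{-1}+\tau\beta(L_k^{-1}-B)P(\sigma_k)B$, and the second term has norm $\tO(\tau^2)$.
\end{proof}

\begin{lemma}\label{lem:account}
Let $A^N=\sum_iw_i^NP_{x_i}$. For every $\cF$-measurable unit vector $\xi$, there are random variables $e_N(\xi)\ge0$ with $\E e_N(\xi)\to0$ such that, almost surely,
\begin{align*}
U_N[\xi]&\le U[\xi]+\alpha P(\sigma^N)[\xi]-A^N[\xi]+e_N(\xi),\\
L_N[\xi]&\le L[\xi]-\beta P(\sigma^N)[\xi]+A^N[\xi]+e_N(\xi).
\end{align*}
\end{lemma}

\begin{proof}
Note first that $\E\sum_iP_{x_i}[\xi]\le1$, so $A^N[\xi]$ is almost surely finite. Sum Lemma \ref{lem:super} over $k$ and use $U_0^{-1},L_0^{-1}\preceq KI$. This gives
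\[
\E\sum_k(C_k+D_k)[\xi]\le2/K+\tO(\tau).
\]

Next, apply Lemma \ref{lem:pair} at step $k$ with $Z=X_k$ and $y_x=\sqrt{q_k(x)}\,X_ku_x$. Again we may take $J=\tO(1)$. Since $q_k/(1+q_kX_k[u_x])=W_k$, we obtain
\[
\widehat U_k[\xi]\le U_k[\xi]+\tau\alpha P(\sigma_k)[\xi]-\sum_{i\in S_k}w_i^NP_{x_i}[\xi]+Q_k ,
\]
where the conditional mean and variance of $Q_k$ are $\tO(\tau^2)$. The variables $Q_k-\E_kQ_k$ are martingale differences, so $\E|\sum_kQ_k|=\tO(\sqrt\tau)$.

Now sum the last display, and the definition of $\widehat L_k$, over $k$. Both claims follow with
\[
e_N(\xi)=\frac1K+\sum_k(C_k+D_k)[\xi]+\Bigl|\sum_kQ_k\Bigr| .\qedhere
\]
\end{proof}

It remains to pass from approximate weights to exact ones.

\begin{proof}[Proof of Theorem \ref{th:round}]
Run Algorithm \ref{alg:euler} for every large $N$ on the same sample. Regard $w^N$ as a function of an outcome and one of its sample points, and $\sigma^N$ as a function of an outcome and a point of $E$. The natural measures on these two spaces are $\sigma$-finite, and we replace them by equivalent finite measures. The pairs $(w^N,\sigma^N)$ are then bounded in $L^2$.

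By weak compactness and Mazur's lemma, there are finite convex combinations
\[
\sum_{N\ge j}\pi_{jN}\,(w^N,\sigma^N),\qquad j=1,2,\dots,
\]
that converge in $L^2$, and along a subsequence almost everywhere. Let $\mathcal D\subset\cH$ be a countable dense set of $\cF$-measurable vectors, obtained by projecting a fixed dense sequence onto $\cH$. Extend $e_N$ to $\mathcal D$ by scaling. After passing to a further subsequence, we may assume that almost surely $\sum_N\pi_{jN}e_N(z)\to0$ for every $z\in\mathcal D$.

Define $(w,\sigma)$ to be the pointwise upper limit of the combinations. The coefficients $\pi_{jN}$ are constants, so $w$ and $\sigma$ are canonical. They obey the required pointwise bounds. Put $A=\sum_iw_iP_{x_i}$. For $z\in\mathcal D$, the sum $\sum_iP_{x_i}[z]$ is almost surely finite. Dominated convergence and Lemma \ref{lem:account} therefore give
\begin{equation}\label{eq:limit}
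0\le\limsup_j\sum_N\pi_{jN}U_N[z]\le U'[z],\qquad
0\le\limsup_j\sum_N\pi_{jN}L_N[z]\le L'[z],
\end{equation}
where $U_N$ and $L_N$ are the final states of the run with $N$ steps.

The first inequality says that $A[z]\le(U+\alpha P(\sigma))[z]$ on $\mathcal D$. By Fatou's lemma, the same holds on all of $\cH$. Thus $A$ is bounded and $U'\succeq0$. Then $L'$ is also bounded, and it is positive by continuity. This proves (a).

For (b), fix $x$ and $z\in\mathcal D$. By (\ref{eq:legendre}), $2\re\ip{u_x}{z}-U_N[z]\le U_N^{-1}[u_x]$. Averaging and using (\ref{eq:limit}), we get
\[
2\re\ip{u_x}{z}-U'[z]\le\liminf_j\sum_N\pi_{jN}U_N^{-1}[u_x].
\]
Since $U'$ is bounded, the supremum of the left side over $z\in\mathcal D$ is $(U')^{-1}[u_x]$. By Fatou's lemma, Lemma \ref{lem:super}, and $U_0^{-1}\preceq U^{-1}$, the right side has conditional expectation at most $U^{-1}[u_x]$. The same argument applies to $L'$, because the accumulated error $\tO(\tau)$ tends to zero.

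For (c), Lemma \ref{lem:super} gives $\E[g_k(x)\mid\cF]\le g_{U,L}(x)+\tO(\tau)$ for every $k$. By Jensen's inequality,
\[
\E[\sigma^N(x)\mid\cF]\ge\frac{\kappa\rho(x)}{g_{U,L}(x)+\tO(\tau)},
\]
and bounded convergence completes the proof.
\end{proof}

\section{Extension to a full sparsifier}\label{sec:gen}

We now prove Theorem \ref{th:frame} by applying Theorem \ref{th:round} repeatedly. Fix a measure-preserving identification of $[0,\infty)$ with $\{0,1,2,\dots\}\times[0,\infty)\times(0,1]$, so that the points of $\omega$ have the form $(x,n,y,t)$. Let $\cF_n$ be generated by the frame and the points whose second coordinate is less than $n$. Throughout this section, expectations are conditional on the frame, and subscripts count rounds.

\begin{algorithm}\label{alg:main}
Given $0<h\le\min\{\sqrt\zeta,\ \zeta^{3/2}/\kappa\}$, start from the function $p_0=0$ and the operator $A_0=0$. For $n=0,1,2,\dots$, do the following.
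\begin{enumerate}
\item Form the gaps and their potential,
\[
U_n=s\alpha I+\alpha P(p_n)-A_n,\qquad L_n=s\beta I-\beta P(p_n)+A_n,\qquad g_n=g_{U_n,L_n}.
\]
\item Put $\rho_n=h(1-p_n)/\sqrt{g_n}$. Sample those points $(x,n,y,t)$ of $\omega$ for which $y<\rho_n(x)\|v_x\|^2$.
\item Apply Theorem \ref{th:round} to $U_n$, $L_n$, $\rho_n$, and this sample, obtaining weights $w_i$ and a function $\sigma_n$. Set $A_{n+1}=A_n+\sum_iw_iP_{x_i}$ and $p_{n+1}=p_n+\sigma_n$.
\end{enumerate}
Give each sampled point the final weight $w_i/\|v_{x_i}\|^2$, and every other point weight zero.
\end{algorithm}

We check that the hypotheses of Theorem \ref{th:round} persist. Since $g_n\ge\zeta$, the choice of $h$ gives $\rho_n\le1$ and $\sigma_n\le\kappa\rho_n/\zeta\le1-p_n$. Hence $0\le p_n\le1$. Part (a) keeps both gaps positive, and their sum is $2sI+2sP(p_n)\preceq4I$. Given $\cF_n$, the sample is Poisson with the required intensity. On the null event that some gap fails to be positive, we output zero weights. This event is invariant under isomorphisms, so the output is canonical.

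By part (b), for almost every $x$ the sequence $g_n(x)$ is a positive supermartingale, and it starts from
\[
g_0=\zeta+\frac1{s\alpha}+\frac1{s\beta}=\zeta+\frac{\kappa}{s^2}.
\]

\begin{remark}
Part (c) says that progress at $x$ costs at most $g_n(x)/\kappa$ samples per unit. Since only one unit of progress is needed, we expect a total of $g_0/\kappa\approx1/s^2$. The progress made in a round may, however, be correlated with a sudden drop in the potential. The factor $1/\sqrt{g_n}$ in the rate makes the contribution of such drops telescope.
\end{remark}

\begin{lemma}\label{lem:size}
For every $0<\gamma<1$ and almost every $x$,
\[
\sum_n\E\rho_n(x)\le\frac{1/s^2+\zeta/\kappa}{1-\gamma}+\frac{8h\sqrt{g_0}}{\zeta\gamma^2}.
\]
\end{lemma}

\begin{proof}
We suppress $x$. By part (c), $\kappa\,\E\rho_n\le\E[g_n\sigma_n]$. Let $B_n$ be the event that $g_{n+1}<(1-\gamma)g_n$. Since $\sigma_n\le\kappa h/(\zeta\sqrt{g_n})$,
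\begin{equation}\label{eq:split}
g_n\sigma_n\le\frac{g_{n+1}\sigma_n}{1-\gamma}+\frac{\kappa h}{\zeta}\sqrt{g_n}\,1_{B_n}.
\end{equation}

For $0\le r<1$, let $T_r=\min\{n:p_n>r\}$. This is a stopping time, and the set of $r$ with $T_r=n+1$ has length $\sigma_n$. Optional stopping gives
\[
\E\sum_ng_{n+1}\sigma_n=\int_0^1\E\bigl[g_{T_r}1_{T_r<\infty}\bigr]\,dr\le g_0 .
\]

For the second term of (\ref{eq:split}), put $z=g_{n+1}/g_n$. We have $\sqrt z=\frac12(1+z)-\frac12(1-\sqrt z)^2$ and $\E[z\mid\cF_n]\le1$. On $B_n$ we have $1-\sqrt z\ge\gamma/2$. Therefore
\[
\E\sqrt{g_{n+1}}\le\E\sqrt{g_n}-\frac{\gamma^2}8\,\E\bigl[\sqrt{g_n}\,1_{B_n}\bigr],
\]
and so $\sum_n\E[\sqrt{g_n}\,1_{B_n}]\le8\sqrt{g_0}/\gamma^2$. Summing (\ref{eq:split}) and dividing by $\kappa$ proves the lemma.
\end{proof}

We must also check that the rounds eventually account for the whole frame.

\begin{lemma}\label{lem:approx}
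Almost surely, the increasing limit $A=\lim_nA_n$ satisfies $(1-s)^2I\preceq A\preceq(1+s)^2I$.
\end{lemma}

\begin{proof}
For almost every $x$, part (c) gives
\[
\kappa h\;\E\sum_n\frac{1-p_n(x)}{g_n(x)^{3/2}}\le\E\sum_n\sigma_n(x)\le1 .
\]
A positive supermartingale is almost surely bounded, so $p_n(x)\to1$ almost surely. By Fubini's theorem and monotone convergence, almost surely $P(p_n)[\xi]\to\|\xi\|^2$ for every $\xi$. Letting $n\to\infty$ in $L_n\succeq0$ and $U_n\succeq0$ gives $\beta(1-s)I\preceq A\preceq\alpha(1+s)I$.
\end{proof}

Both main theorems now follow.

\begin{proof}[Proof of Theorem \ref{th:frame}]
Choose $\zeta$ and $\gamma$, and then $h$, so small that the bound of Lemma \ref{lem:size} is at most $d$. The sampled points have intensity $\sum_n\E\rho_n\,d\lambda\le d\,\|v_x\|^2\,dm$. Lemma \ref{lem:approx} gives the spectral bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
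Take $V\subseteq\mathbb N$, and index the frame by all pairs $e=\{a,b\}$ with $a<b$, using counting measure and setting $c_e=0$ on nonedges. Let $\nabla f$ have coordinates $\sqrt{c_e}(f(a)-f(b))$, and let $\cH=\{\nabla f:\cE_G(f)<\infty\}$.

This subspace of $\ell^2$ is cut out by one linear equation for each cycle and each nonedge. It is therefore closed, and the projection onto it is a Borel function of $G$. Let $v_e$ be the projection of the basis vector $\delta_e$. These vectors form a Parseval frame for $\cH$, with $\ip{\nabla f}{v_e}=(\nabla f)_e$ and $\|v_e\|^2=\ell_e$. Renaming the vertices permutes them up to signs and a unitary, so canonical weights commute with graph isomorphisms.

Use the label of $e$ to generate the points of $\omega$ above $e$, and apply Theorem \ref{th:frame}. Give $e$ the weight $c_e\sum_{i:x_i=e}w_i$ in $H$. Then $\cE_H(f)=\sum_iw_i|\ip{\nabla f}{v_{x_i}}|^2$, which gives the energy bounds. The probability that $e\in H$ is at most the expected number of weighted points above $e$, and hence at most $d\ell_e$.

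For the statement about $\epsilon$, choose $s$ slightly larger than $\epsilon/2$ and take $d=4/\epsilon^2$. After dividing the weights by $1+s^2$, the error is $2s/(1+s^2)$, which is strictly less than $\epsilon$.
\end{proof}

\section{The size of invariant sparsifiers}\label{sec:cons}

A connected random rooted graph $(G,o)$ is \emph{unimodular} if it obeys the mass transport principle
\[
\E\sum_aF(G,o,a)=\E\sum_aF(G,a,o)
\]
for all nonnegative, isomorphism-invariant Borel functions $F$. The principle continues to hold after iid labels are added \cite{AL}. Examples include finite graphs with a uniform root, their local limits, and weighted Cayley graphs of countable groups. The \emph{density} of a factor of iid subgraph $H$ is $\frac12\E\deg_H(o)$, where the degree counts edges without their weights.

Our first corollary is the direct analogue of linear size.

\begin{corollary}\label{cor:linear}
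Let $(G,o)$ be unimodular, with finite weighted degree at every vertex, and let $0<\epsilon<1$. There is a factor of iid reweighted subgraph $H$ with $\E\deg_H(o)\le8/\epsilon^2$ that almost surely satisfies (\ref{eq:approx}) for all finitely supported $f$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem \ref{th:main} with $\cH$ replaced by the closed span of the vectors $\nabla1_a$, $a\in V$. Let $\ell_e^0$ be the resulting squared norms. It suffices to show that $\E\sum_{e\ni o}\ell_e^0\le2$.

The operator from $\ell^2(V)$ to $\ell^2(E)$ with columns $\nabla1_a/\|\nabla1_a\|$ is bounded. Let $R$ be the partial isometry in its polar decomposition. Then $\sum_aR(e,a)^2=\ell_e^0$ and $\sum_eR(e,a)^2\le1$. Let $a$ send mass $R(e,a)^2$ to each endpoint of each edge $e$. Every vertex sends at most $2$, and $o$ receives $\sum_{e\ni o}\ell_e^0$.
\end{proof}

This applies, for instance, to every irreducible symmetric random walk on a countable group, however heavy its tails. As $\epsilon\to0$, the bound is asymptotically within a factor of two of the lower bound of Srivastava and Trevisan \cite{STr} for finite graphs.

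For larger classes of functions, the size is governed by two invariants. Let
\[
D(G)=\frac12\,\E\sum_{e\ni o}\ell_e,
\]
and let $\cost(G)$ be the infimum of the densities of connected spanning factor of iid subgraphs. For a Cayley graph of an infinite, finitely generated group $\Gamma$, we have $D(G)=1+\beta_1^{(2)}(\Gamma)$ \cite{Lyons}. The second quantity is the cost in the sense of \cite{Gab}, with the restriction that only edges of $G$ are used.

\begin{corollary}\label{cor:betti}
Let $(G,o)$ be unimodular and unweighted, with uniformly bounded degrees.
\begin{enumerate}
\item[(i)] The infimum, over all $\epsilon<1$, of the densities of factor of iid $\epsilon$-spectral approximations of $G$ equals $D(G)$. For a given $\epsilon$, density $4D(G)/\epsilon^2$ suffices.
\item[(ii)] Suppose that (\ref{eq:approx}) is required for all functions, including those of infinite energy. For each $0<\epsilon<1$, the infimum of the densities then lies between $\cost(G)$ and
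\[
\cost(G)+4D(G)/\epsilon^2\le5\cost(G)/\epsilon^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds in (i) come from Theorem \ref{th:main}, the first by letting $s\to1$. For the lower bound, let $H$ be an approximation with weights $w_e$. Then $A=\sum_ew_ev_ev_e^*$ is bounded and invertible on $\cH$. Put
\begin{equation}\label{eq:transport}
F(e,e')=w_e\,|\ip{A^{-1/2}v_e}{v_{e'}}|^2 .
\end{equation}
The vectors $\sqrt{w_e}A^{-1/2}v_e$ form a Parseval frame. Hence $\sum_eF(e,e')=\ell_{e'}$ and $\sum_{e'}F(e,e')\le1_{e\in H}$. Send mass $F(e,e')/4$ from each endpoint of $e$ to each endpoint of $e'$. The mass transport principle shows that $H$ has density at least $D(G)$.

In (ii), testing on the indicator of a component shows that $H$ must be connected, which gives the lower bound. Conversely, fix $\eta>0$ and take a connected spanning factor of iid subgraph of density less than $\cost(G)+\eta$. Add to it every edge of $G$ whose endpoints are at distance more than $k$ in it. For large $k$, the resulting graph $M$ still has density less than $\cost(G)+\eta$.

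Every edge of $G$ is spanned by a path of length at most $k$ in $M$. Since degrees are bounded, each edge of $M$ lies on boundedly many of these paths. Thus $\cE_M\le\cE_G\le C\cE_M$ on all functions, for some constant $C$. By (i), this already shows that $D(G)\le\cost(G)$.

The proof of Theorem \ref{th:main} gives an $\epsilon'$-spectral approximation with $\epsilon'<\epsilon$ and density at most $4D(G)/\epsilon^2$. Add $M$ to it with edge weights $\epsilon-\epsilon'$. The sum satisfies (\ref{eq:approx}) for functions of finite energy, and it gives infinite energy to all others. Now let $\eta\to0$.
\end{proof}

Finally, we record a consequence for continuous frames.

\begin{corollary}\label{cor:rep}
Let $\Gamma$ be a second countable, unimodular, locally compact group. Let $\pi$ be an irreducible square-integrable unitary representation of formal degree $d_\pi$, and let $\psi$ be a unit vector. For $0<s<1$ and $d>1/s^2$, there is a left-invariant weighted point process $(x_i,w_i)$ on $\Gamma$, of intensity at most $d\cdot d_\pi$, such that almost surely
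\[
(1-s)^2\|\xi\|^2\le\sum_iw_i\,|\ip{\xi}{\pi(x_i)\psi}|^2\le(1+s)^2\|\xi\|^2\qquad\text{for all }\xi .
\]
No left-invariant weighted point process of intensity less than $d_\pi$ satisfies such bounds for any $s<1$.
\end{corollary}

\begin{proof}
By the orthogonality relations, $v_x=\sqrt{d_\pi}\,\pi(x)\psi$ is a Parseval frame with respect to Haar measure. Left translations are isomorphisms of this frame, so Theorem \ref{th:frame} gives the process after the weights are multiplied by $d_\pi$.

For the converse, define $F(x_i,x')$ as in (\ref{eq:transport}). The measure $\E\sum_i\delta_{x_i}\otimes F(x_i,x')\,dx'$ on $\Gamma\times\Gamma$ is invariant under simultaneous left translation. In the coordinates $(x,x^{-1}x')$, it is the product of Haar measure and another measure, so by unimodularity its two marginals agree. The second marginal is $d_\pi$ times Haar measure, and the first is at most the intensity measure of the process.
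\end{proof}

\section{Conclusions \& Further Directions}

We have shown that the BSS tradeoff holds, up to an arbitrarily small loss, on every countable weighted graph and for every continuous Parseval frame, with a construction that respects all symmetries. On bounded-degree unimodular graphs, the role of the dimension $n-1$ is played by $D(G)$ for functions of finite energy, and by the cost for arbitrary functions. Corollary \ref{cor:betti} does not decide when these two numbers agree.

Our construction has two limitations. First, the convex combinations in the proof of Theorem \ref{th:round} depend on the law of the input and come with no rate of convergence. We do not know whether one Borel rule works for all graphs, as it does for the free uniform spanning forest \cite{OAIforest}, or whether each edge can be decided after reading finitely many labels. Second, we control the expected degree of the sparsifier but not its maximum degree, and we do not bound its nonzero weights from below. It would be interesting to obtain both bounds while keeping the density close to $D(G)$.

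\end{document}
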